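\documentclass[a4paper,11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem*{claim}{Claim}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\MINSUM}{\textsc{CG Min-Sum Dissatisfaction}}
\newcommand{\pred}{\textnormal{pred}}

\title{Minimizing Total Dissatisfaction on a Common Polytree Preference Graph: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items are to be divided among agents who share one partial order of preference, given by a directed acyclic graph.
An agent's dissatisfaction counts the items for which it holds neither the item itself nor a better one.
Chiarelli, Dallard, Darmann, Lendl, Milani\v{c}, Mur\v{s}i\v{c}, and Pferschy proved that, for any number $k$ of agents, the total dissatisfaction can be minimized in linear time when the graph is a polytree, that is, an oriented tree.

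We give a short, self-contained proof of this theorem.
Two passes over the polytree label its vertices with integers so that every vertex, together with its predecessors, carries distinct consecutive labels.
The labels do not depend on $k$, and reducing them modulo $k$ gives an optimal allocation.
\end{abstract}

\section{Introduction}

When indivisible items are shared out, the recipients can often compare some pairs of items but not others.
Their preferences then form a partial order, which can be described by a directed acyclic \emph{preference graph}: an arc $(a,b)$ says that $a$ is better than $b$.
Chiarelli et al.~\cite{general} proposed to evaluate allocations in this setting without numerical utilities.
An agent \emph{dominates} the items it receives and all items reachable from them, and its \emph{dissatisfaction} is the number of remaining items.

\begin{example}\label{ex:intro}
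Let four agents $0,1,2,3$ share the preference graph in Figure~\ref{fig:labels}, and give them the sets $\{c,e,z\}$, $\{x\}$, $\{a,y\}$, and $\{b\}$, respectively.
Agent $2$ dominates $a$, $x$, $y$, and $z$, so its dissatisfaction is $3$.
The four dissatisfaction values are $3,5,3,3$, with total $14$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,item/.style={draw,rounded corners,inner sep=4pt}]
\node[item] (a) at (0,3) {$a:2$};
\node[item] (b) at (3,3) {$b:3$};
\node[item] (c) at (6,3) {$c:4$};
\node[item] (e) at (-1.5,1.5) {$e:4$};
\node[item] (x) at (1.5,1.5) {$x:1$};
\node[item] (y) at (4.5,1.5) {$y:2$};
\node[item] (z) at (0,0) {$z:0$};
\draw[->] (a) -- node[below left] {\small $1$} (x);
\draw[->] (b) -- node[below right] {\small $2$} (x);
\draw[->] (b) -- node[below left] {\small $1$} (y);
\draw[->] (c) -- node[below right] {\small $2$} (y);
\draw[->] (x) -- node[below right] {\small $1$} (z);
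\draw[->] (e) -- node[below left] {\small $4$} (z);
\end{tikzpicture}
\caption{A polytree on seven items. The numbers on the arcs are offsets, and those in the boxes are labels, as computed by Algorithm~\ref{alg:polytree}. The labels modulo $4$ give the allocation of Example~\ref{ex:intro}.}
\label{fig:labels}
\end{figure}

The problem of minimizing total dissatisfaction under a common preference graph is studied by Chiarelli, Dallard, Darmann, Lendl, Milani\v{c}, Mur\v{s}i\v{c}, and Pferschy in~\cite{minsum}.
They show that it is \NP-hard for every fixed number $k\ge 3$ of agents.
Their main result~\cite[Theorem~13]{minsum} is that on polytrees it can be solved in linear time for any number of agents.

\subsection{Contribution of the paper}

We reprove this result in full, including the running time and the construction of an optimal allocation (Section~\ref{sec:polytree}).
The argument applies without change to polyforests.

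The algorithm of~\cite{minsum} assigns items while moving up and down the polytree, guided by a work list and by counters that change during the run.
Seven claims about its execution establish correctness.
An eighth obtains linear time by keeping the adjacency lists suitably reordered.

Our observation is that the order of assignment can be ignored.
It is enough to prescribe, for each arc, the \emph{difference} between the labels of its two ends, and on a tree any prescribed differences can be realized.
Correctness then follows from a single induction without case distinctions, and the algorithm needs only a topological sort and a breadth-first search.

\subsection{Related work}

The closest work is~\cite{minsum}, which contains the only earlier proof known to us.
Two of our ingredients come from there.
One is the lower bound that certifies optimality, which we reprove in Section~\ref{sec:bound}.
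The other is the idea that the agents dominating a vertex should form a cyclic interval modulo $k$; this appears as Claim~7 in the proof of~\cite[Theorem~13]{minsum}.
What we add is to work with ordinary intervals of integers, independent of $k$, and to obtain them all at once from differences along the arcs.

The tools for doing so are classical.
If all arcs point towards one root, our labeling is a preorder numbering, whose interval property underlies routing and ancestry schemes for trees~\cite{SK,KNR}.
Recovering vertex values from differences on a tree is how node potentials are computed in the network simplex method~\cite{AMO}.
Colorings that spread the colors over each set of a given family are a standard subject of hypergraph theory~\cite{Berge}, and colorings of acyclic digraphs that are injective on every principal down-set are studied in~\cite{AEH}.
Our proof does not invoke any theorem from these works.

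For agents with individual preference graphs, minimizing total dissatisfaction is \NP-hard even when all the graphs are out-trees~\cite{general}.
Minimizing the maximum dissatisfaction under a common graph is treated in~\cite{minmax}.

\section{Preliminaries}

We follow the notation of~\cite{minsum}.
Let $G=(V,A)$ be a directed acyclic graph on $n$ vertices, also called items.
It is a \emph{polytree} if its underlying undirected graph is a tree, and a \emph{polyforest} if that graph is a forest.
We call $u$ an \emph{in-neighbor} of $v$ if $(u,v)\in A$.
The set $\pred[v]$ consists of $v$ and all vertices with a directed path to $v$.
A \emph{topological order} lists every vertex after all of its in-neighbors.

The set of agents is $K=\{0,1,\ldots,k-1\}$, where $k\ge 1$.
An \emph{allocation} $\pi$ gives pairwise disjoint sets $\pi(i)\subseteq V$ to the agents $i\in K$.
Agent $i$ \emph{dominates} $v$ if $\pi(i)\cap\pred[v]\neq\emptyset$.
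Its \emph{dissatisfaction} $\delta_\pi(i)$ is the number of vertices that it does not dominate.

\medskip
\noindent\MINSUM

\smallskip
\noindent\begin{tabular}{@{}ll}
\textbf{Input:} & A directed acyclic graph $G$, a set $K$ of agents, and an integer $d$.\\
\textbf{Question:} & Does some allocation $\pi$ satisfy $\sum_{i\in K}\delta_\pi(i)\le d$?
\end{tabular}

\medskip
An allocation is \emph{optimal} if it minimizes this sum.
For integers $a$ and $b$ we write $[a,b)=\{a,a+1,\ldots,b-1\}$, and we take $a\bmod k$ to lie in $K$ also when $a$ is negative.
As usual, arithmetic on integers with $\mathcal{O}(\log(n+k))$ bits takes constant time.
An allocation is output by naming the recipient of each item.

\section{A general lower bound}\label{sec:bound}

The following lemma is contained in~\cite[Lemmas~4 and~6]{minsum}.
Allocations that attain the bound are called \emph{good} there.

\begin{lemma}\label{lem:bound}
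For every directed acyclic graph $G=(V,A)$ and every allocation $\pi$ to $k$ agents,
\begin{equation}\label{eq:bound}
\sum_{i\in K}\delta_\pi(i)\;\ge\;\sum_{v\in V}\bigl(k-\min\{k,|\pred[v]|\}\bigr).
\end{equation}
Equality holds if each vertex $v$ is dominated by exactly $\min\{k,|\pred[v]|\}$ agents.
\end{lemma}

\begin{proof}
Let $m(v)$ be the number of agents dominating $v$.
Counting in two ways the pairs $(i,v)$ in which $i$ does not dominate $v$ gives $\sum_{i\in K}\delta_\pi(i)=\sum_{v\in V}(k-m(v))$.
Each item of $\pred[v]$ goes to at most one agent, so $m(v)\le\min\{k,|\pred[v]|\}$.
\end{proof}

\section{A linear-time algorithm for polytrees}\label{sec:polytree}

We look for labels $f\colon V\to\mathbb{Z}$ such that each set $\pred[v]$ is numbered consecutively, starting at $v$.
To achieve this, the intervals belonging to the in-neighbors of $v$ should lie side by side, directly after $f(v)$.
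This tells us what $f(u)-f(v)$ should be for each arc $(u,v)$, in terms of the interval lengths alone.
Algorithm~\ref{alg:polytree} first computes these \emph{offsets} $w(u,v)$, together with the lengths $p(v)$, and then finds labels that realize them.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A polyforest $G=(V,A)$ and a number $k\ge 1$ of agents.}
\KwOut{An optimal allocation.}
\ForEach{$v\in V$, in topological order}{
  $p(v)\gets 1$\;
  \ForEach{in-neighbor $u$ of $v$}{
    $w(u,v)\gets p(v)$\;
    $p(v)\gets p(v)+p(u)$\;
  }
}
Find $f\colon V\to\mathbb{Z}$ with $f(u)=f(v)+w(u,v)$ for all $(u,v)\in A$.\label{line:labels}\;
Give each item $v$ to agent $f(v)\bmod k$.\;
\caption{Allocation by consecutive labels.}\label{alg:polytree}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $G$ be a polytree, or more generally a polyforest, on $n$ vertices, and let $k\ge 1$ be arbitrary.
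Then an optimal allocation to $k$ agents and its total dissatisfaction can be computed in $\mathcal{O}(n)$ time.
In particular, {\MINSUM} is solvable in linear time on these graphs.
\end{theorem}

\begin{proof}
We run Algorithm~\ref{alg:polytree}.
To carry out line~\ref{line:labels}, choose a root with label $0$ in each component of the underlying forest, and search the component breadth-first.
When a vertex is reached from its parent, give it the unique label that satisfies the equation of the arc between them.
In a forest every edge joins a vertex to its parent, so all the equations hold.

\begin{claim}
For every $v\in V$, the function $f$ maps $\pred[v]$ bijectively onto $[f(v),f(v)+p(v))$.
\end{claim}

We use induction along the topological order.
Let $u_1,\ldots,u_\ell$, with $\ell\ge 0$, be the in-neighbors of $v$ in the order in which the algorithm scans them.
For $0\le j\le\ell$ put
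\[
t_j=f(v)+1+p(u_1)+\cdots+p(u_j).
\]
Then $t_0=f(v)+1$ and $t_\ell=f(v)+p(v)$.
For $j\ge 1$ we have $f(u_j)=f(v)+w(u_j,v)=t_{j-1}$, so by induction $f$ maps $\pred[u_j]$ bijectively onto $[t_{j-1},t_j)$.
Thus the sets
\[
\{v\},\quad \pred[u_1],\quad\ldots,\quad \pred[u_\ell],
\]
whose union is $\pred[v]$, are mapped bijectively onto the respective intervals
\[
[f(v),t_0),\quad [t_0,t_1),\quad\ldots,\quad [t_{\ell-1},t_\ell).
\]
These intervals partition $[f(v),f(v)+p(v))$, which proves the claim.

\medskip
By the claim, $p(v)=|\pred[v]|$, and the labels on $\pred[v]$ are $p(v)$ consecutive integers.
They have exactly $\min\{k,p(v)\}$ different residues modulo $k$, and these residues are the agents dominating $v$.
By Lemma~\ref{lem:bound}, the allocation is optimal and has total dissatisfaction $\sum_{v\in V}\max\{k-p(v),0\}$.
Comparing this number with $d$ answers the decision problem.

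Finally, $G$ has fewer than $n$ arcs.
The topological sort, the loops, the search, and the final assignment and summation each spend constant time per vertex and arc.
The numbers involved are small, since $1\le w(u,v)\le p(v)\le n$ and hence $|f(v)|\le n^2$.
So the running time is $\mathcal{O}(n)$.
\end{proof}

In Figure~\ref{fig:labels}, the root is $z$.
The sets $\pred[x]$, $\pred[y]$, and $\pred[z]$ receive the labels $\{1,2,3\}$, $\{2,3,4\}$, and $\{0,1,2,3,4\}$.
Labels may repeat, as they do on $a$ and $y$, but never within one set $\pred[v]$.

\section{Conclusions}

The polytree theorem of~\cite{minsum} rests on a fact that does not involve the agents: a polyforest has an integer labeling that numbers every set $\pred[v]$ consecutively.
One such labeling gives an optimal allocation for every $k$.
The absence of undirected cycles enters the correctness proof only once, to solve the equations in line~\ref{line:labels}.

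Such labelings need not exist for the $s,t$-series-parallel graphs also treated in~\cite{minsum}.
Consider three paths $s\to a_i\to t$ for $i=1,2,3$.
The sets $\pred[a_i]=\{s,a_i\}$ force $f(a_i)=f(s)\pm1$, so two of the $a_i$ share a label although both lie in $\pred[t]$.
Our argument therefore does not replace the proof for that class, nor does it address the question from~\cite{minsum} about graphs of bounded treewidth with an arbitrary number of agents.

\end{document}
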